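# Discrete approximations that rarely leave a convex set, with one-sided convergence rates for static and multistage chance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Discrete approximations of chance-constrained programs are studied without regularity assumptions on the distribution. We prove that every random vector $Y$ in $\mathbb R^s$ can be coupled with a random vector $Y'$ taking at most $n$ values so that $P(Y\in K,\ Y'\notin K)=O(n^{-1/s}\log n)$ for all convex Borel sets $K$. The constant depends only on $s$, and the exponent is optimal. This gives outer approximations of feasible sets whenever the constraint events are unions of a bounded number of convex sets. For jointly convex multistage chance constraints with $T$ independent stages and $m$ continuous decision variables per stage, it gives scenario trees with one-sided error $\varepsilon$. These trees do not depend on the constraints, and their size is polynomial in $1/\varepsilon$ for fixed $s,m,T$. For product trees with this property the degree must grow exponentially in $T$, already when $s=2$ and $m=4$.

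## 1. Introduction

The numerical solution of a stochastic program usually begins with the replacement of its distribution by a discrete one. We ask how many scenarios this requires when nothing is assumed about the distribution. Consider

$$\varphi_\alpha(\mu):=\inf\Big\{\int f(z,x)\,\mu(dz)\ \Big|\ x\in C_\alpha(\mu)\Big\},\qquad C_\alpha(\mu):=\{x\in X_0\mid \mu(B(x))\ge\alpha\},\tag{1.1}$$

where $X_0\subseteq\mathbb R^m$, $B(x)\subseteq\mathbb R^s$ is the set of data for which $x$ is feasible, and $\mu$ belongs to the set $\mathcal P(\mathbb R^s)$ of Borel probability measures.

Römisch and Wakolbinger [13] derived convergence rates for such problems from estimates in probability metrics. For the constraint they need the boundary condition

$$\mu\big((\partial B(x))^\varepsilon\big)\le M\varepsilon\qquad(x\in X_0,\ \varepsilon>0),\tag{1.2}$$

where the superscript denotes the $\varepsilon$-neighbourhood. For a convex integrand, one half of the approximation problem needs no such condition: by Jensen's inequality, conditional expectations always give a lower bound. We look for a counterpart of this fact for chance constraints.

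The uniform distribution $\mu$ on a circle shows what can be expected. If finitely many points of the circle are removed from the closed disc, a convex set of probability one remains. Hence every method that selects scenarios from the support, sampling included, assigns probability zero to some convex event of probability one. Moreover, the open disc together with finitely many points of the circle is a convex null set. Comparing it with the closed disc, we see that no finitely supported measure is within less than $1/2$ of $\mu$ on all convex sets. So new points must be admitted, and the estimates must be one-sided.

We measure the error by

$$\kappa(\mu,\nu):=\inf_\pi\ \sup\{\pi(K\times K^c)\mid K\subseteq\mathbb R^s\text{ convex and Borel}\},\tag{1.3}$$

where $\pi$ runs through the couplings of $\mu$ and $\nu$. If (1.2) holds for all convex sets, Strassen's theorem [15] bounds $\kappa$ by $M+1$ times the Prokhorov distance. Our main result is that, without any such condition, every $\mu$ has approximations $\mu_n$ with at most $n$ atoms and

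$$\kappa(\mu,\mu_n)\le Cs^3n^{-1/s}\log n,\tag{1.4}$$

where $C$ is an absolute constant. Up to the logarithm, this is the best possible rate even for the uniform distribution on a cube.

The closest earlier result is due to Bukh and Nivasch [3]. For the uniform distribution $\mu$ on a finite set they construct a measure $\nu$, of size bounded in terms of $s$ and $\varepsilon$ only, such that

$$\nu(K)\ge\mu(K)-\varepsilon\qquad\text{for all convex }K.\tag{1.5}$$

Their bound on the size is of tower type. Weak $\varepsilon$-nets, for which polynomial bounds are known (see [14]), need only meet every convex set of large probability.

The estimate (1.4) yields (1.5) with polynomially many atoms, but our applications use the coupling itself. In (1.5), mass that leaves $K$ may be offset by mass that enters it. Such a balance gives no direct control of a union of convex sets, or of a convex set selected after the data have been observed. These two situations arise with integer recourse and with the dynamic chance constraints of [1].

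In Section 2 we prove (1.4), together with a relative version for events of probability close to one, and show that the exponent is optimal. Section 3 treats problem (1.1). In Section 4 we consider convex multistage problems with independent stages. With $n$ branches per node we obtain the one-sided rate

$$O(n^{-1/\Delta})\qquad\text{for every }\Delta>s(m+1)^{T-1},$$

and we show that exponential growth of $\Delta$ in $T$ cannot be avoided for product trees. These are existence results, and we make no claim about the cost of computing the scenarios.

## 2. Discrete approximation of probability measures with respect to convex sets

All logarithms are natural. The main result of this section is the following.

**2.1 Theorem:** *There is an absolute constant $C$ with the following property. For $s\ge1$ and $n\ge2$ put*

$$\varepsilon_n:=Cs^3n^{-1/s}\log n,\qquad \delta_n:=\varepsilon_n(\log n)^2 .$$

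*For every $\mu\in\mathcal P(\mathbb R^s)$ there are a probability measure $\mu_n$ supported by at most $n$ points and a coupling $\pi$ of $\mu$ and $\mu_n$ such that*

$$\pi(K\times K^c)\le\min\{\varepsilon_n,\ \delta_n\,\mu(K^c)\}\qquad\text{for all convex Borel sets }K.\tag{2.1}$$

The proof has two steps. We first construct a random quantizer that is good on average for each convex set. A single realization of it may still be bad for some set, and averaging over realizations destroys the bound on the number of atoms. The second step removes this difficulty.

For a finite set $P\subset\mathbb R^s$ and a finite family of compact convex subsets of $\operatorname{conv}P$ with a common point, we call the lexicographically smallest common point the *minimum* of the family. The minimum of the empty family is the smallest point of $\operatorname{conv}P$. We need two classical facts, the second of which is Rado's theorem [12].

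**2.2 Lemma:**

a) *Every such family has a subfamily of at most $s$ members with the same minimum (a basis).*

b) *Every finitely supported $\sigma\in\mathcal P(\mathbb R^s)$ has a centerpoint, that is, a point $c$ such that $\sigma(K^c)\ge1/(s+1)$ for every convex set $K$ with $c\notin K$.*

**Proof:** a) The points of $\operatorname{conv}P$ that are lexicographically smaller than the minimum form a convex set $H$. Adding $H$ to the family makes the intersection empty. By Helly's theorem, at most $s+1$ of these sets already have empty intersection. One of them must be $H$, and the others form a basis.

b) Any $s+1$ of the sets $\operatorname{conv}S$ with $S\subseteq\operatorname{supp}\sigma$ and $\sigma(S)>s/(s+1)$ intersect. By Helly's theorem all of them have a common point, which is a centerpoint. □

A *code* on $P$ consists of a map $r:P\to\{1,\dots,|P|\}$ and points $v_1,\dots,v_{|P|}\in\mathbb R^s$. It sends $y$ to $q(y):=v_{r(y)}$. The next proof combines the minimax theorem with the leave-one-out argument of [4], [8] and the counting method of [5].

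**2.3 Lemma:** *Let $Y$ have a distribution $\mu$ with finite support $P$, and let $0<\eta\le1$. There is a random code on $P$, independent of $Y$ and with finitely many realizations, such that*

$$E\big[r(Y)^{1/s}\big]\le6/\eta,\tag{2.2}$$

$$P(Y\in K,\ q(Y)\notin K)\le\eta\,\mu(K^c)\qquad\text{for all convex }K.\tag{2.3}$$

**Proof:** Replacing $K$ by $\operatorname{conv}(K\cap P)$, we see that it suffices to prove (2.3) on the finite class

$$\mathcal K:=\{\operatorname{conv}S\mid\emptyset\ne S\subseteq P\}.$$

We use only codes whose points are minima of subfamilies of $\mathcal K$. There are finitely many such codes, and the distributions on them that satisfy (2.2) form a nonempty compact convex set. By the minimax theorem it is enough to show the following: for each random $K\in\mathcal K$, some independent random code satisfies (2.2), and satisfies (2.3) after averaging over $K$.

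Put $a:=E[\mu(K^c)]$. If $a=0$, then $K=\operatorname{conv}P$ almost surely, and a code with $r\equiv1$ will do. Otherwise let $N:=\lfloor s/(\eta a)\rfloor$, take independent copies $K_1,\dots,K_{N+1}$ of $K$, and define

$$q(y):=\text{the minimum of }(K_i:\ i\le N,\ y\in K_i).$$

Fix $y$ and consider the family $(K_i:\ i\le N+1,\ y\in K_i)$. Call one of its indices $i$ essential if the minimum of the remaining members lies outside $K_i$. An essential index belongs to every basis, so there are at most $s$ of them. By symmetry,

$$P(y\in K_{N+1},\ q(y)\notin K_{N+1})\le\frac{s}{N+1}\le\eta a .$$

Integration over $y$ gives the averaged form of (2.3).

It remains to number the values of $q$. Put $\ell(y):=\#\{i\le N\mid y\notin K_i\}$, so that $E[\ell(Y)]=Na\le s/\eta$. For fixed $K_1,\dots,K_N$ and each integer $j\ge0$ we claim that

$$\#\{q(y)\mid \ell(y)\le j\}\le\big(e(1+j/s)\big)^s .\tag{2.4}$$

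Retain each index $i\le N$ independently with probability $p:=s/(s+j)$. Let $\ell(y)\le j$, and fix a basis of the family defining $q(y)$. If this basis is retained and all indices with $y\notin K_i$ are dropped, the retained family has minimum $q(y)$. This happens with probability at least

$$p^s(1-p)^j\ge\big(e(1+j/s)\big)^{-s}.$$

A family has at most one minimum, so (2.4) follows.

Number the values of $q$ in increasing order of the smallest $\ell(y)$ with which they occur. Then $r(y)^{1/s}\le e(1+\ell(y)/s)$ by (2.4). Hence $E[r(Y)^{1/s}]\le e(1+1/\eta)\le6/\eta$. □

We now apply such codes repeatedly. At some step the conditional distribution of the final point hardly changes, so points with a common image at that step can share a centerpoint of their future. The step is found by an information increment argument of the kind used for regularity lemmas (cf. [16]). For the standard properties of entropy $H$, mutual information $I$ and relative entropy $D$ we refer to [6].

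**2.4 Lemma:** *Let $\mu\in\mathcal P(\mathbb R^s)$ have finite support, let $n\ge2$, and put*

$$\theta(n):=1632\,(s+1)^3n^{-1/s}\log n .$$

*There is a measure $\pi$ on $\mathbb R^s\times\mathbb R^s$ of total mass at least $1/2$, with first marginal at most $\mu$ and second marginal supported by at most $n$ points, such that*

$$\pi(K\times K^c)\le\theta(n)\,\mu(K^c)\qquad\text{for all convex }K.$$

**Proof:** If $\theta(n)\ge s+1$, send all the mass to a centerpoint of $\mu$. Otherwise put

$$\eta:=24n^{-1/s},\qquad\gamma:=\frac1{2(s+1)},\qquad J:=\lceil16(s+1)^2\log n\rceil .$$

Then $J+1\le17(s+1)^2\log n$, and $\theta(n)<s+1$ implies $(J+1)\eta\le1$.

Let $Y_0$ have distribution $\mu$. For $t=0,\dots,J$ put $Y_{t+1}:=q_t(Y_t)$. Here $q_t$ and $r_t$ belong to a random code $Q_t$ given by Lemma 2.3 for the unconditional distribution of $Y_t$, and $Y_0,Q_0,\dots,Q_J$ are independent. Thus $(Y_t)$ is a Markov chain with finitely many states. Put $F:=Y_{J+1}$.

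For convex $K$, (2.3) gives $P(Y_t\notin K)\le(1+\eta)^t\mu(K^c)$. Therefore

$$P(Y_0\in K,\ F\notin K)\le\sum_{t=0}^J\eta(1+\eta)^t\mu(K^c)\le2(J+1)\eta\,\mu(K^c).\tag{2.5}$$

Put $R:=r_J(Y_J)$. Comparing its distribution with the weights $6/(\pi^2i^2)$, $i\ge1$, and using Jensen's inequality and (2.2), we get

$$H(R)\le\tfrac12+2E[\log R]\le\tfrac12+2s\log(6/\eta)\le2\log n .$$

Since $F$ is a function of $(Q_J,R)$ and $Q_J$ is independent of $Y_J$,

$$I(Y_J;F)\le I(Y_J;R\mid Q_J)\le2\log n .$$

Let $G_t(y)$ be the conditional distribution of $F$ given $Y_t=y$. By the Markov property,

$$I(Y_{t+1};F)-I(Y_t;F)=E\big[D\big(G_{t+1}(Y_{t+1})\,\big\|\,G_t(Y_t)\big)\big].$$

The sum of these terms over $t<J$ is at most $2\log n$. Write $\|\sigma-\sigma'\|:=\sup_B|\sigma(B)-\sigma'(B)|$. By Pinsker's inequality there is a $t<J$ with

$$E\big[\|G_{t+1}(Y_{t+1})-G_t(Y_t)\|^2\big]\le\frac{\log n}{J}\le\frac{\gamma^2}4 .$$

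This distance therefore exceeds $\gamma$ with probability at most $1/4$. Also $P(r_t(Y_t)>n)\le1/4$ by (2.2). As $Q_t$ is independent of $Y_t$, it has a realization of positive probability, with maps $r$ and $q$, for which

$$A:=\{y\mid r(y)\le n,\ \|G_{t+1}(q(y))-G_t(y)\|\le\gamma\}$$

satisfies $P(Y_t\in A)\ge1/2$.

For $y\in A$ let $c(y)$ be a centerpoint of $G_{t+1}(q(y))$, chosen as a function of $q(y)$. Then $c$ takes at most $n$ values. The chosen realization serves only to define $A$ and $c$; the chain is not conditioned on it.

Let $K$ be convex, $y\in A$ and $c(y)\notin K$. Then $G_{t+1}(q(y))(K^c)\ge2\gamma$, and hence $G_t(y)(K^c)\ge\gamma$. The Markov property and (2.5) give

$$\begin{aligned}P(Y_0\in K,\ Y_t\in A,\ c(Y_t)\notin K)&\le\gamma^{-1}E\big[1_K(Y_0)\,G_t(Y_t)(K^c)\big]\\&=\gamma^{-1}P(Y_0\in K,\ F\notin K)\ \le\ \theta(n)\,\mu(K^c).\end{aligned}$$

Take for $\pi$ the distribution of $(Y_0,c(Y_t))$ on the event $\{Y_t\in A\}$. □

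**Proof of Theorem 2.1:** Suppose first that $\mu$ has finite support, and let $c$ be a centerpoint of $\mu$. For $n<100$ the point mass at $c$ satisfies (2.1) if $C$ is large enough. For $n\ge100$ put

$$N:=\lceil\log_2n\rceil,\qquad n_j:=\Big\lfloor\frac{n}{4\min\{j^2,N\}}\Big\rfloor\quad(j=1,\dots,N).$$

Then $n_j\ge2$, $\sum_jn_j\le2n/3$ and $\theta(n_j)\le8\min\{j^2,N\}\,\theta(n)$.

Start with $\sigma_0:=\mu$. Apply Lemma 2.4 with $n_j$ points to the normalization of $\sigma_{j-1}$, and scale back to obtain a measure $\pi_j$. Subtract its first marginal from $\sigma_{j-1}$ to obtain $\sigma_j$. (If $\sigma_{j-1}=0$, put $\pi_j:=0$.) Then $\sigma_j\le\mu$, and $\sigma_j$ has mass at most $2^{-j}$. For convex $K$,

$$\begin{aligned}\sum_j\pi_j(K\times K^c)&\le8\theta(n)\sum_j\min\{j^2,N\}\min\{2^{1-j},\mu(K^c)\}\\&\le8\theta(n)\min\{12,\ N^2\mu(K^c)\}.\end{aligned}$$

Send the remainder $\sigma_N$ to $c$. This contributes at most $n^{-1}\min\{1,(s+1)\mu(K^c)\}$. We have obtained a coupling whose second marginal has at most $n$ atoms and which satisfies (2.1) with an absolute constant $C$.

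For general $\mu$, choose finitely supported $\mu^i$ converging weakly to $\mu$, with couplings $\pi^i$ as above. Applied to balls, (2.1) shows that $(\pi^i)$ is tight. Pass to a subsequence with weak limit $\pi$. Its first marginal is $\mu$, and its second marginal is supported by at most $n$ points.

Put $\omega(u):=\min\{\varepsilon_n,\delta_nu\}$. Let $K$ be compact and convex, and let $L$ be its closed $h$-neighbourhood, $h>0$. The set $\operatorname{int}L\times L^c$ is open, so the portmanteau theorem gives

$$\pi(K\times L^c)\le\liminf_i\pi^i(L\times L^c)\le\omega\big(\mu((\operatorname{int}L)^c)\big)\le\omega(\mu(K^c)).$$

Letting $h\to0$ proves (2.1) for $K$.

Finally, let $K$ be convex and Borel. Taking convex hulls of compact subsets, we find compact convex sets $K_j\subseteq K$ with $\mu(K\setminus K_j)\to0$. Since

$$\pi(K\times K^c)\le\mu(K\setminus K_j)+\pi(K_j\times K_j^c),$$

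the assertion follows. □

**2.5 Remark:** By (2.1), $\mu_n$ is concentrated on every convex Borel set that carries $\mu$. Applying (2.1) to halfspaces and using the Cramér–Wold theorem, we see that $\mu_n$ converges weakly to $\mu$.

The same $n$ points also serve all probability measures $\tilde\mu\le L\mu$. Indeed, multiplying $\pi(dz,dz')$ by $(d\tilde\mu/d\mu)(z)$ gives a coupling for $\tilde\mu$ with error at most $L\varepsilon_n$.

The next proposition shows that the exponent $1/s$ is optimal. Part b) uses a stretched grid, as in [2].

**2.6 Proposition:** *Let $n\ge1$, and let $\nu$ range over the probability measures supported by at most $n$ points.*

a) *If $\mu$ is uniform on $[0,1]^s$, then $\kappa(\mu,\nu)\ge n^{-1/s}/44$ for every $\nu$.*

b) *There is a $\mu\in\mathcal P(\mathbb R^s)$, depending on $n$, such that*

$$\sup\{\mu(K)-\nu(K)\mid K\text{ a polytope}\}\ge n^{-1/s}/78\qquad\text{for every }\nu .$$

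**Proof:** a) Let $(Y,Y')$ be a coupling for which the supremum in (1.3) is $\varepsilon$. Let $Y''$ be the projection of $Y'$ onto the cube. Integration over coordinate halfspaces gives $E\|Y-Y''\|_1\le2s\varepsilon$.

An $\ell_1$-ball of radius $h$ has volume at most $(2eh/s)^s$. For $h:=sn^{-1/s}/(4e)$, any $n$ such balls cover at most half of the cube. Hence $2s\varepsilon\ge h/2$.

b) Put $N:=\lceil12n^{1/s}\rceil$ and $\lambda:=s+2$. Let $\mu$ be uniform on the points

$$z^j:=(\lambda^{j_1},\dots,\lambda^{j_s}),\qquad j\in\{1,\dots,N\}^s,$$

and let $\varepsilon$ denote the supremum in the assertion. Define $\iota:\mathbb R^s\to\{0,\dots,N\}^s$ by

$$\iota_i(z):=\#\{t\in\{1,\dots,N\}\mid z_i\ge\lambda^t/(s+1)\}.$$

Then $\iota(z^j)=j$. The polytope $\operatorname{conv}\{z^j\mid j_i<t\}$ lies in $\{\iota_i<t\}$. Summing over $i$ and $t$, we get

$$\int\|\iota\|_1\,d\nu\le\int\|\iota\|_1\,d\mu+sN\varepsilon .\tag{2.6}$$

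Let $d(j)$ be the $\ell_1$-distance from $j$ to $\iota(\operatorname{supp}\nu)$. The function $g(j):=\|j\|_1+d(j)$ is nondecreasing in each coordinate and takes values in $\{0,\dots,2sN\}$. By Carathéodory's theorem, a convex combination of points $z^j$ dominates $z^j/(s+1)$ coordinatewise for one of these points. Hence $\operatorname{conv}\{z^j\mid g(j)\ge t\}$ lies in $\{g\circ\iota\ge t\}$, and

$$\int g\circ\iota\,d\nu\ge\int g\circ\iota\,d\mu-2sN\varepsilon .\tag{2.7}$$

As $d\circ\iota$ vanishes on $\operatorname{supp}\nu$, (2.6) and (2.7) yield $\int d\circ\iota\,d\mu\le3sN\varepsilon$.

On the other hand, $\sum_{v\in\mathbb Z^s}2^{-\|v\|_1}=3^s$, so at most $6^s$ integer vectors have $\|v\|_1\le s$. Since $n6^s\le N^s/2$, it follows that $\int d\circ\iota\,d\mu\ge s/2$. Thus $\varepsilon\ge1/(6N)$. □

We do not know whether the logarithm in (1.4) is necessary for $s\ge2$.

## 3. Convergence rates for outer approximations of chance-constrained problems

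We return to (1.1) and use the following condition:

$$\text{each }B(x)\text{ is a union of at most }k\text{ convex Borel sets.}\tag{3.1}$$

For $z=(b,A)$, it holds with $k=1$ for the joint constraint $Ax\ge b$. It holds with $k=2^r$ for the requirement that $Wy\ge b-Ax$ have a solution $y\in\mathbb R_+^d\times\{0,1\}^r$, where $W$ is any fixed matrix and $d$ is arbitrary.

Let $\mu_n$ be as in Theorem 2.1, and let $(Y,Y_n)$ have the distribution $\pi$ given there. These objects depend only on $\mu$ and $n$.

**3.1 Theorem:** *For all $\mu\in\mathcal P(\mathbb R^s)$, $n\ge2$ and $\alpha\in[0,1]$ the following statements hold.*

a) *Under (3.1), $C_\alpha(\mu)\subseteq C_{\alpha-k\varepsilon_n}(\mu_n)$.*

b) *Under (3.1) with $k=1$, also $C_\alpha(\mu)\subseteq C_{\alpha-\delta_n(1-\alpha)}(\mu_n)$.*

c) *For every quasi-convex Borel function $g:\mathbb R^s\to[0,\infty[$,*

$$E\big[(g(Y_n)-g(Y))_+\big]\le\delta_n\,E[g(Y)].$$

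**Proof:** a) If $Y\in B(x)$ and $Y_n\notin B(x)$, then one of the $k$ convex sets contains $Y$ but not $Y_n$. By (2.1) this has probability at most $k\varepsilon_n$.

b) By (2.1), $\mu_n(B(x)^c)\le(1+\delta_n)\mu(B(x)^c)$.

c) The sublevel sets of $g$ are convex. Hence the left-hand side equals

$$\int_0^\infty P(g(Y)\le t<g(Y_n))\,dt\le\delta_n\int_0^\infty P(g(Y)>t)\,dt .\qquad\square$$

In b), the number of scenarios needed for a given relative change of the risk $1-\alpha$ does not depend on how small that risk is.

**3.2 Corollary:** *Assume (3.1), and let each $f(\cdot,x)$ be real-valued, nonnegative, Borel and quasi-convex. Then*

$$\psi_n:=(1+\delta_n)^{-1}\varphi_{\alpha-k\varepsilon_n}(\mu_n)\le\varphi_\alpha(\mu).$$

*If moreover $X_0$ is compact, $\{(z,x)\mid x\in X_0,\ z\in B(x)\}$ is closed and $f$ is lower semicontinuous, then $\psi_n\to\varphi_\alpha(\mu)$.*

**Proof:** The inequality follows from Theorem 3.1 a) and c).

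For the second assertion we may assume that $\liminf\psi_n$ is finite. Along a subsequence attaining it, choose $1/n$-optimal solutions $x_n$ of the discrete problems that converge to some $x\in X_0$. By Remark 2.5, $(Y_n,x_n)$ converges in distribution to $(Y,x)$. The portmanteau theorem gives $\mu(B(x))\ge\alpha$ and $\int f(z,x)\mu(dz)\le\liminf\psi_n$. □

**3.3 Corollary:** *Assume (3.1), and suppose that $C_\alpha(\mu)\subseteq C_{\alpha+h}(\mu)^{Lh}$ for $0<h\le h_0\le1-\alpha$. If $k\varepsilon_n\le h_0$, then*

$$C_\alpha(\mu)\subseteq C_\alpha(\mu_n)^{Lk\varepsilon_n}.$$

*For $f(z,x)=c^Tx$, and with Euclidean neighbourhoods, it follows that*

$$\varphi_\alpha(\mu_n)\le\varphi_\alpha(\mu)+\|c\|Lk\varepsilon_n .$$

**Proof:** Apply Theorem 3.1 a) at the level $\alpha+k\varepsilon_n$. □

**3.4 Remark:** The additional hypothesis in Corollary 3.3 is part of condition (4.5) of [13]. Thus, for our approximations, one of the two inclusions behind the Hausdorff estimate in [13, Proposition 4.4] holds without the boundary condition (1.2). We claim no rate for the opposite inclusion, or for the convergence of $\psi_n$.

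For a single decision fixed in advance, sampling preserves feasibility with high probability after a relaxation of order $n^{-1/2}$; this underlies the statistical bounds of [11]. Theorem 3.1 holds with certainty, for all decisions and all problems satisfying (3.1) at once. For scenario reduction with respect to smaller classes of sets, see [9].

## 4. On scenario trees for multistage chance-constrained problems

Let $\xi_1,\dots,\xi_T$ be independent random vectors with distributions $\mu_1,\dots,\mu_T\in\mathcal P(\mathbb R^s)$. In this section the subscript denotes the stage. A *policy* consists of Borel functions $x_t=x_t(\xi_1,\dots,\xi_t)\in\mathbb R^m$, $t=1,\dots,T-1$, where $m\ge1$. For a convex $\sigma$-compact set $K$ put

$$p_K(\mu_1,\dots,\mu_T):=\sup_{\text{policies}}P\big((\xi_1,x_1,\xi_2,\dots,x_{T-1},\xi_T)\in K\big).\tag{4.1}$$

A dynamic joint chance constraint on an initial decision $x_0$ has the form $p_{K(x_0)}\ge\alpha$. The dependence of $K$ on $x_0$ is arbitrary. Since projections of closed convex sets are allowed, a final continuous recourse decision of any dimension is included.

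We use the optimal fractional Helly theorem of Kalai [10] and Eckhoff [7]: if no $m+r+1$ among $N\ge r$ convex sets in $\mathbb R^m$ have a common point, then at least $\binom{N-r}{m+1}$ of the $(m+1)$-member subfamilies have empty intersection. Repetitions and empty sets are allowed.

**4.1 Lemma:** *Let $L_0,\dots,L_m$ be independent, identically distributed random convex subsets of $\mathbb R^m$ with finitely many realizations. If $P(u\notin L_0)\ge v\ge0$ for all $u\in\mathbb R^m$, then*

$$P(L_0\cap\dots\cap L_m=\emptyset)\ge v^{m+1}.$$

**Proof:** Take families of $N$ realizations whose relative frequencies converge to the distribution of $L_0$. No point lies in more than $(1-v+o(1))N$ members. Apply the quoted theorem, divide by $\binom N{m+1}$, and let $N\to\infty$. □

We extend this to sequential decisions. Let $w_1,\dots,w_D$ be independent, each with finitely many values. For each value $w$ of $(w_1,\dots,w_D)$ let $L(w)\subseteq(\mathbb R^m)^D$ be convex. Let $v$ be the smallest probability of $(u_1,\dots,u_D)\notin L(w)$ over all decision rules $u_i=u_i(w_1,\dots,w_{i-1})$.

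A *test tree* is the complete $(m+1)$-ary tree of depth $D$ with independently labelled edges, the labels at depth $i$ being distributed as $w_i$. It is *solvable* if vectors of $\mathbb R^m$ can be attached to its inner nodes so that, on each path from the root to a leaf, the sequence of vectors belongs to $L(w)$, where $w$ is the sequence of labels.

**4.2 Lemma:** *The test tree is unsolvable with probability at least $v^{(m+1)^D}$.*

**Proof:** For $D=0$, the set $L$ is either empty or the one-point space, and the claim is trivial. Let $D\ge1$ and $h':=(m+1)^{D-1}$. Denote by $v(u,w_1)$ the smallest failure probability of the remaining problem when $u_1=u$ and $w_1$ are given. Then $E[v(u,w_1)]\ge v$ for every $u$.

For each of the $m+1$ branches at the root, let $L_j$ be the set of root vectors with which that branch is solvable. It is convex, being a projection of an intersection of convex sets. The sets $L_j$ are independent and identically distributed. By induction and Jensen's inequality,

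$$P(u\notin L_j)\ge E\big[v(u,w_1)^{h'}\big]\ge v^{h'} .$$

The tree is unsolvable exactly when $\bigcap_jL_j=\emptyset$. Lemma 4.1 completes the proof. □

**4.3 Theorem:** *Let $\mu_1,\dots,\mu_T\in\mathcal P(\mathbb R^s)$ be arbitrary, let $\nu_1,\dots,\nu_T\in\mathcal P(\mathbb R^s)$ be finitely supported, and put $h_t:=(m+1)^{T-t}$. For every convex $\sigma$-compact set $K$,*

$$p_K(\nu_1,\dots,\nu_T)\ge p_K(\mu_1,\dots,\mu_T)-2\sum_{t=1}^T\kappa(\mu_t,\nu_t)^{1/h_t}.$$

**Proof:** Let $a$ denote a history $(\xi_1,x_1,\dots,\xi_{t-1},x_{t-1})$. Let $U_t(a,z)$ be the largest success probability given $a$ and $\xi_t=z$, when the later data have distributions $\nu_{t+1},\dots,\nu_T$.

There are finitely many later scenarios. For each set $S$ of them, the pairs $(a,z)$ from which some policy succeeds on all of $S$ form a $\sigma$-compact set. Hence $U_t$ is Borel. We have $U_T=1_K$, $\int U_1\,d\nu_1=p_K(\nu_1,\dots,\nu_T)$, and

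$$U_t(a,z)=\max_x\int U_{t+1}((a,z,x),z')\,\nu_{t+1}(dz')\qquad(t<T).\tag{4.2}$$

We claim that, for all $t$ and $a$,

$$\int U_t(a,z)\,\nu_t(dz)\ge\int U_t(a,z)\,\mu_t(dz)-2\kappa(\mu_t,\nu_t)^{1/h_t}.\tag{4.3}$$

Fix $t$ and $a$, and write $U:=U_t(a,\cdot)$, $D:=T-t$ and $h:=h_t$. Let $\varepsilon>\kappa(\mu_t,\nu_t)$, and let $(Y,Y')$ be a coupling for which the supremum in (1.3) is at most $\varepsilon$. Let $\tau$ be a test tree for $\nu_{t+1},\dots,\nu_T$, independent of $(Y,Y')$. It has $h$ leaves.

For a set $B$ of leaves, let $K_{\tau,B}$ be the set of those $z$ for which vectors can be attached to the inner nodes so that

$$(a,z,u_1,w_1,\dots,u_D,w_D)\in K$$

along every path ending in $B$. This set is convex and $\sigma$-compact.

Now fix $z$ and $z'$. Let $S$ be the set of scenarios on which an optimal policy from $(a,z)$ succeeds. Apply Lemma 4.2 with

$$L(w):=\{u\mid(a,z',u_1,w_1,\dots,u_D,w_D)\in K\}\quad(w\in S),\qquad L(w):=(\mathbb R^m)^D\quad(w\notin S).$$

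A rule with failure probability $v$ for this system succeeds from $(a,z')$ with probability at least $U(z)-v$. Thus $v\ge(U(z)-U(z'))_+$.

Let $B$ consist of the leaves whose label sequences lie in $S$. The optimal policy shows that $z\in K_{\tau,B}$, and $\tau$ is unsolvable exactly when $z'\notin K_{\tau,B}$. Summing over all $2^h$ sets of leaves, we obtain

$$(U(z)-U(z'))_+^h\le\sum_BP\big(z\in K_{\tau,B},\ z'\notin K_{\tau,B}\big).$$

Substitute $(Y,Y')$ for $(z,z')$, take expectations and condition on $\tau$. This gives

$$E\big[(U(Y)-U(Y'))_+^h\big]\le2^h\varepsilon .$$

By Jensen's inequality $E[U(Y)]-E[U(Y')]\le2\varepsilon^{1/h}$, and (4.3) follows.

Finally, take any policy for $\mu_1,\dots,\mu_T$, and let $a_t$ be its random history before $\xi_t$. Since $a_{t+1}$ and $\xi_{t+1}$ are independent, (4.2) and (4.3) give

$$E[U_t(a_t,\xi_t)]\ge E[U_{t+1}(a_{t+1},\xi_{t+1})]-2\kappa(\mu_{t+1},\nu_{t+1})^{1/h_{t+1}} .$$

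The quantity $E[U_T(a_T,\xi_T)]$ is the success probability of the policy. Adding these inequalities and using (4.3) for $t=1$ proves the theorem. □

**4.4 Corollary:** *For arbitrary $\mu_1,\dots,\mu_T\in\mathcal P(\mathbb R^s)$ and $n\ge2$, let $\mu_{t,n}$ be the approximation of $\mu_t$ from Theorem 2.1. For every $\Delta>s(m+1)^{T-1}$,*

$$\sup_K\big(p_K(\mu_1,\dots,\mu_T)-p_K(\mu_{1,n},\dots,\mu_{T,n})\big)\le2\sum_{t=1}^T\varepsilon_n^{1/h_t}=O(n^{-1/\Delta}),$$

*where $K$ runs through the convex $\sigma$-compact sets and the constant depends only on $s,m,T,\Delta$. For each compact convex $K$,*

$$p_K(\mu_{1,n},\dots,\mu_{T,n})\to p_K(\mu_1,\dots,\mu_T).$$

**Proof:** The estimate follows from Theorems 2.1 and 4.3.

Let $K$ be compact, so that the decisions may be restricted to a compact set. Define $U_t^\infty$ and $U_t^n$ by the recursion (4.2), with the original and the approximating distributions respectively. The functions $U_t^\infty$ are upper semicontinuous and Borel maximizers exist. Hence $\int U_1^\infty d\mu_1=p_K(\mu_1,\dots,\mu_T)$.

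By Remark 2.5, $\mu_{t,n}$ converges weakly to $\mu_t$. Backward induction, using convergent subsequences of maximizers, Skorokhod's representation and Fatou's lemma, gives

$$\limsup_n U_t^n(a_n,z_n)\le U_t^\infty(a,z)\qquad\text{whenever }(a_n,z_n)\to(a,z).$$

In the same way, $\limsup_n\int U_1^n\,d\mu_{1,n}\le\int U_1^\infty\,d\mu_1$. Together with the first assertion this proves convergence. □

The tree in Corollary 4.4 has at most $n^T$ scenarios. For fixed $s,m,T$, this number is polynomial in the reciprocal of the error. We finally show that the exponential dependence of the degree on $T$ is unavoidable.

**4.5 Proposition:** *Let $s=2$, $m=2l$ and $T\ge2$. There is a $c=c(l,T)>0$ such that, for all sufficiently small $\varepsilon>0$, there are $\mu_1,\dots,\mu_T$ with the following property. If finitely supported $\nu_1,\dots,\nu_T$ satisfy*

$$p_K(\nu_1,\dots,\nu_T)\ge p_K(\mu_1,\dots,\mu_T)-\varepsilon\qquad\text{for all polytopes }K,\tag{4.4}$$

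*then $\nu_1$ has at least $c\,\varepsilon^{-l^{T-1}/2}$ atoms.*

**Proof:** Put $D:=T-1$ and $M:=\lfloor(2Tl^T\varepsilon)^{-1/2}\rfloor$, and assume $M\ge3$. Choose subsets $V_0,\dots,V_D$ of the unit circle with $|V_d|=M^{l^d}$, and bijections

$$\phi_d:V_d\to(V_{d-1})^l\subset\mathbb R^m\qquad(d=1,\dots,D).$$

We regard a vector of $\mathbb R^m$ as consisting of $l$ blocks in $\mathbb R^2$. The distributions are as follows:

- $\xi_1$ is uniform on $V_D$.
- For $1\le d<D$, $\xi_{d+1}$ is uniform on $l$ points of the circle, which represent an index $j_d\in\{1,\dots,l\}$.
- $\xi_T$ is uniform on $lM$ points of the circle, which represent the pairs $(j_D,e)$ of an index and an edge of the polygon $\operatorname{conv}V_0$.

Given $\xi_1=y_0\in V_D$ and $j=(j_1,\dots,j_D)$, define successively

$$x_d:=\phi_{D-d+1}(y_{d-1}),\qquad y_d:=\text{block }j_d\text{ of }x_d\qquad(d=1,\dots,D).$$

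Then $y_D\in V_0$. Call the resulting trajectory *regular* if $y_D$ is an endpoint of $e$ and $y_0\notin\operatorname{supp}\nu_1$. Let $n$ be the number of atoms of $\nu_1$; we may assume $n<|V_D|$. Let $K$ be the convex hull of all regular trajectories. The policy just defined gives

$$p_K(\mu_1,\dots,\mu_T)\ge\frac2M\Big(1-\frac n{|V_D|}\Big).\tag{4.5}$$

Now start from $\xi_1=z\in\operatorname{supp}\nu_1$, keep the distributions $\mu_2,\dots,\mu_T$, and use any policy. Points of the circle are extreme points of the disc. Hence a successful trajectory in the scenario $(j,e)$ is a convex combination of regular trajectories with the same $(j,e)$. In particular, block $j_D$ of $x_D$ lies on $e$. As $x_D$ does not depend on $(j_D,e)$, at most two edges are successful for each $j$. If two are successful, that block belongs to $V_0$.

Suppose that two edges are successful for every $j$. Then $x_D\in(V_0)^l$ in all scenarios. Assume that $x_d\in(V_{D-d})^l$ in all scenarios. Every point of this product is an extreme point of its convex hull. So all regular trajectories in the representation of a successful trajectory have the same $x_d$, and therefore the same $y_{d-1}$.

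If $d>1$, this shows that block $j_{d-1}$ of $x_{d-1}$ belongs to $V_{D-d+1}$. Since $x_{d-1}$ does not depend on $j_{d-1}$, we get $x_{d-1}\in(V_{D-d+1})^l$. Descending to $d=1$, we find that $z$ is the starting point of a regular trajectory, which is a contradiction. Consequently, with $g:=1/(Ml^D)$,

$$p_K(\nu_1,\mu_2,\dots,\mu_T)\le\frac2M-g .\tag{4.6}$$

Apply (4.4) to polytopes that fix $\xi_t$ at one atom of $\mu_t$ and confine all other variables to a large box. It follows that each atom of $\mu_t$ loses at most $\varepsilon$ of its mass under $\nu_t$. Hence $\|\mu_t-\nu_t\|\le lM\varepsilon$ for $t\ge2$, and replacing $\mu_2,\dots,\mu_T$ by $\nu_2,\dots,\nu_T$ in (4.6) changes the left-hand side by at most $DlM\varepsilon$. Combining this with (4.4) and (4.5), we obtain

$$\frac{2n}{M|V_D|}\ge g-TlM\varepsilon\ge\frac g2 .$$

Thus $n\ge M^{l^D}/(4l^D)$, which is the assertion. □
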